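# Exact Sorting Network Formulations for Permutations with Difference Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans used sorting networks to describe the permutahedron with $\Theta(n\log n)$ inequalities. Lim and Wright applied this description to seriation, adding side constraints of the form $x_i-x_j\le d$. Such constraints generally create fractional vertices, and they noted that the convex hull of the feasible permutations would be a stronger relaxation. We show that if the side constraints involve $k$ of the $n$ objects, this hull has an extended formulation with $O(n\log n)+2^{O(k)}$ inequalities, whatever the constraints are. For $k\le\sqrt n$ we prove a matching worst-case lower bound of $\Omega(n\log n)+2^{\Omega(k)}$. For larger $k$ we prove $2^{\Omega(k/\log k)}$. Thus the number of side constraints that can always be handled exactly at size $O(n\log n)$ is $\Theta(\log n)$. The construction also gives a deterministic $2^{O(n)}$ algorithm for linear optimization over permutations under arbitrary difference constraints, and hence for the bandwidth of a general digraph.

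## 1 Introduction

A convex relaxation of an ordering problem usually combines a polytope containing all permutations with linear constraints that express prior knowledge. For seriation, Fogel et al. [6] used the Birkhoff polytope with difference constraints $x_i-x_j\le d_{ij}$, where $x_i$ is the position of object $i$. Lim and Wright [11] replaced the Birkhoff polytope by Goemans' sorting network formulation of the permutahedron [7], which reduces the size from $\Theta(n^2)$ to $\Theta(n\log n)$.

Intersecting the permutahedron with side constraints is weaker than taking the convex hull of the permutations that satisfy them. Lim and Wright proved that the two sets agree for a single constraint $x_i+d\le x_j$ with integer $d\ge1$. They also observed that optimizing over the hull is NP-hard in general, and asked about the trade-off between strength and cost [11, Section 4]. We determine how the worst-case size of an exact formulation depends on the number $k$ of constrained objects, for all $k\le\sqrt n$.

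| Side constraints on $k$ objects | Size of an exact formulation | Source |
|---|---|---|
| None, or one constraint $x_i+d\le x_j$ with $d\ge1$ | $O(n\log n)$ | [7], [11] |
| Arbitrary, by enumerating positions | $O(n^{k+1}\log n)$ | [7] with [3] |
| Arbitrary | $O(n\log n)+2^{O(k)}$ | Theorem 3.4 |
| Worst case, $k\le\sqrt n$ | $\Omega(n\log n)+2^{\Omega(k)}$ | Theorem 4.1 |

*Table 1: Formulations of the convex hull of the feasible permutations.*

The closest polyhedral work concerns precedence constraints $x_i+1\le x_j$. Queyranne and Wang [16] describe the hull for series-parallel orders, using exponentially many inequalities. For any precedence order, the standard dynamic program over subsets gives size $2^{O(n)}$. That program does not handle general right-hand sides, because it would have to remember where the earlier objects were placed.

The same obstacle appears in exact algorithms. Feige and Kilian (see [4]) compute the bandwidth of an undirected graph in time $2^{O(n)}$ by assigning vertices to intervals and then refining. Their count of assignments relies on the constraints being two-sided. For digraphs, Jain et al. [9] obtain $3^n2^{|E|}n^{O(1)}$ time, and $2^{O(n)}$ time in several special cases. We know of no earlier $2^{O(n)}$ bound for all digraphs.

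Our upper bound has two main ingredients. A counting lemma shows that interval refinement meets only $2^{O(k)}$ subproblems per scale, up to translation, even for dense one-sided constraints. A truncation lemma shows that this dynamic program may forget most of each position, which makes its cost add to $n\log n$ instead of multiplying it. We also use color coding [2], which was applied to extended formulations in [10], and the linear programs for dynamic programming of Martin, Rardin and Campbell [12].

Section 2 fixes notation and extends the single-constraint theorem of [11]. Section 3 builds the formulation, and Section 4 gives the lower bounds. Section 5 discusses algorithms. The proofs are in the appendices.

## 2 Permutahedron, Sorting Networks, and Side Constraints

We write $[n]=\{1,\dots,n\}$, $x(J)=\sum_{i\in J}x_i$ and $t_+=\max(t,0)$. Logarithms are to base two, and $n\ge2$.

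The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear system that projects onto $P$. It does not increase under taking faces or affine images [5], and it is at least the logarithm of the number of vertices [7].

For a nondecreasing $z\in\mathbb R^m$, let $P(z)$ be the convex hull of the permutations of $z$. By Rado's theorem [17], $x\in P(z)$ if and only if $x(J)\ge z_1+\dots+z_{|J|}$ for all $J$, with equality for $J=[m]$. The permutahedron is $\mathcal{PH}^n=P(1,\dots,n)$.

**Theorem 2.1** (Goemans [7], with the network of [1]; see [11, Section 2] for general $z$). *There is a linear system in $x,z\in\mathbb R^m$ and auxiliary variables, with $O(m\log m)$ inequalities, whose projection onto $x$ is $P(z)$ for every fixed nondecreasing $z$.*

Let $K=[k]$, with $1\le k\le n$, be the set of *constrained* objects. The set $F$ of the other $m=n-k$ objects is *free*. The side constraints are
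$$x_i-x_j\le d_{ij}\qquad ((i,j)\in E),\tag{1}$$
where $E$ is any set of ordered pairs of distinct elements of $K$. After rounding down, we may assume that the $d_{ij}$ are integers. Let $Q$ be the convex hull of the permutation vectors satisfying (1). We assume $Q\neq\emptyset$.

**Definition 2.2.** A *placement* is a vector $y\in[n]^K$ with distinct entries that satisfies (1). A *labeled placement* is a pair $(y,\rho)$, where $y$ is a placement and $\rho$ is any permutation of $[k]$. We write $X$ for the set of labeled placements, and we always write $w=y-\rho$.

We say that $\rho$ *ranks* $y$ if the two vectors are ordered in the same way. The ranks determine the positions left for the free objects. They are awkward to enforce, but part (b) below shows that we need not enforce them.

**Lemma 2.3.**

(a) *If $\rho$ ranks a placement $y$, then $0\le w_i\le m$, and the positions not used by $y$ are, in increasing order,*
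$$z_j=j+|\{i\in K:w_i<j\}|\qquad(j\in[m]).\tag{2}$$

(b) *Let $c\in\mathbb R^n$, and let $\gamma_1\ge\dots\ge\gamma_m$ be its entries on $F$. The function $\varphi(t)=\sum_{j>t}\gamma_j$ is convex on $\{0,\dots,m\}$. For any convex extension of $\varphi$ to $\mathbb Z$,*
$$\min_{x\in Q}c^Tx=\sum_{j=1}^m j\gamma_j+\min_{(y,\rho)\in X}\sum_{i\in K}\bigl(c_iy_i+\varphi(w_i)\bigr).\tag{3}$$

A first consequence extends the tiebreaking theorem of [11] to any system that totally orders its objects.

**Proposition 2.4.** *If the inequalities (1) imply $x_i+1\le x_{i+1}$ for all $i<k$, then $Q=\{x\in\mathcal{PH}^n: x\text{ satisfies (1)}\}$.*

Taking the union over all orders of $K$ [3] now gives a formulation of size $O(k!\,(n\log n+k^2))$ for any side constraints. The next section removes both the factorial and the product.

## 3 An Exact Formulation via the Sorting Network Polytope

### 3.1 Generating Placements by Refinement

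We reveal the binary digits of the positions from the top down. Two groups of objects are treated separately once every constraint between them is certain to hold.

Let $\ell\ge0$, let $\emptyset\ne S\subseteq K$, and let $q\in\mathbb Z^S$ satisfy $0\le q_i\le n/2^\ell$. The *box* of $(\ell,S,q)$ is
$$\{y\in\mathbb Z^S:\lfloor y_i/2^\ell\rfloor=q_i\text{ for all }i\in S\}.$$
We call $(\ell,S,q)$ a *block* of level $\ell$ if each side constraint within $S$ holds at some point of the box. Such a constraint is *open* if it also fails at some point of the box. The block is *connected* if its open constraints, viewed as undirected edges, connect $S$.

**Lemma 3.1.** *For fixed $\ell$ and $S$, there are at most $48^{|S|}$ connected blocks $(\ell,S,q)$, up to adding a constant to all entries of $q$.*

Counting spanning trees of open constraints would give only $|S|^{O(|S|)}$. We group the trees by their degree vectors instead. This idea is borrowed from Postnikov's treatment of triangulations of root polytopes [15].

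### 3.2 Sketches

Let $B$ be the least power of two with $B\ge\max(\sqrt n,\,650k^8)$. The *sketch* of $(y,\rho)\in X$ records four items for each $i\in K$:

- the label $\rho_i$;
- the number $w_i$;
- the indicator vector $\alpha_i$ of the *page* $h_i=\lfloor y_i/B\rfloor$;
- the indicator vector $\beta_i$ of the residue $w_i\bmod 4B$.

Let $\mathcal{SK}$ be the convex hull of all sketches. Refinement can output the pages halfway down and then forget them, which gives the following bound.

**Proposition 3.2.** $\mathrm{xc}(\mathcal{SK})\le 2^{O(k)}\sqrt n\,(\log n)^{O(1)}$.

A point of $\mathcal{SK}$ does not determine the distribution of $w_i$, so it does not determine the objective in (3). The next lemma shows that enough information remains. Up to an affine term, each convex cost matters only on a short interval.

**Lemma 3.3.** *Let $\varphi_1,\dots,\varphi_k:\mathbb Z\to\mathbb R$ be convex, and let $\omega$ be any real function of $\rho$. Suppose that $\omega(\rho)+\sum_i\varphi_i(w_i)$ attains its minimum $\mathrm{OPT}$ over $X$ at $(y^*,\rho^*)$. Then there are affine functions $A_i$, functions $g_i\ge0$ on $\mathbb Z$, and numbers $M_i\ge0$ such that*

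1. *$A_i(t)+g_i(t)\le\varphi_i(t)$ for $-k\le t\le n$;*
2. *$g_i(t)\ge2M_i$ whenever $|t-w_i^*|>325k^8$;*
3. *$\omega(\rho)+\sum_i\bigl(A_i(w_i)+\min(g_i(w_i),M_i)\bigr)\ge\mathrm{OPT}$ for all $(y,\rho)\in X$.*

### 3.3 The Formulation

Let $J_h$ be the set of integers in $[Bh-k,\,Bh+B)$, so that $w_i\in J_{h_i}$ for every labeled placement. Put
$$\Omega=\{(h,t)\in\mathbb Z^2:0\le t\le m,\ t\in J_h\}.$$
Each $t$ lies in at most two sets $J_h$, so $|\Omega|\le2n$.

The formulation uses a point $(\bar\rho_i,\bar w_i,\bar\alpha_i,\bar\beta_i)_{i\in K}\in\mathcal{SK}$ and variables $\nu_i(h,t)\ge0$ for $i\in K$ and $(h,t)\in\Omega$. For each $i$, each page $h$ and each residue $r$, we require
$$\sum_{h,t}t\,\nu_i(h,t)=\bar w_i,\qquad
\sum_t\nu_i(h,t)=\bar\alpha_i(h),\qquad
\sum_{h}\sum_{t\equiv r\ (\mathrm{mod}\ 4B)}\nu_i(h,t)=\bar\beta_i(r).\tag{4}$$
These variables are linked to $x$ by
$$x_i=\bar w_i+\bar\rho_i\quad(i\in K),\qquad
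z_j=j+\sum_{i\in K}\sum_h\sum_{t<j}\nu_i(h,t)\quad(j\in[m]),\qquad
x_F\in P(z).\tag{5}$$
The vector $z$ is automatically increasing, so one sorting network enforces the last condition.

**Theorem 3.4.** *For every feasible system (1) on $k\le n$ objects, the projection of (4)–(5) onto $x$ is $Q$. Consequently,*
$$\mathrm{xc}(Q)\le O(n\log n)+2^{O(k)},$$
*with absolute implied constants.*

## 4 Lower Bounds

The experiments in [11] use constraints read off a reference permutation $\pi$:
$$x_i+\pi(j)-\pi(i)\le x_j,\qquad\text{where }\pi(j)>\pi(i).\tag{6}$$
Suitably chosen constraints of this form already show that Theorem 3.4 is tight.

**Theorem 4.1.** *There is a constant $c>0$ with the following property. For all sufficiently large $n$ and all $1\le k\le\sqrt n$, some system of at most $k$ constraints of the form (6), on at most $k$ objects, has*
$$\mathrm{xc}(Q)\ge c\,(n\log n+2^{ck}).$$

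In the proof, the positions of $O(k^2)$ free objects spell out a permutation matrix of order $\Theta(k)$. A face of $Q$ then projects onto a perfect matching polytope. With fewer free objects we lose a logarithm in the exponent.

**Proposition 4.2.** *For all sufficiently large $k$ and all $n\ge k$, some system (1) of at most $k$ constraints on at most $k$ objects has $\mathrm{xc}(Q)\ge2^{\Omega(k/\log k)}$.*

A system of $s$ constraints involves at most $2s$ objects. Hence size $O(n\log n)$ always suffices when $s\le\varepsilon\log n$, for an absolute constant $\varepsilon>0$. When $s/\log n\to\infty$, no polynomial size suffices in the worst case.

## 5 Key Algorithmic Issues

**Optimizing over the Feasible Permutations.** The dynamic program behind Proposition 3.2 can be run directly.

**Corollary 5.1.** *Given any system (1) on $k$ objects, one can minimize a linear function over the feasible permutations, or detect infeasibility, deterministically with $2^{O(k)}n(\log n)^{O(1)}$ arithmetic operations.*

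**Digraph Bandwidth.** The bandwidth of a digraph is the least $b\ge0$ such that some permutation satisfies $x_j-x_i\le b$ for all arcs $(i,j)$. Taking $k=n$ and trying each $b$ computes it in time $2^{O(n)}$.

**Size of the Constants.** The base of the exponential is large, and we do not claim that the general formulation is practical. Proposition 2.4 has no such overhead. When it applies, the relaxation used in [11] already has $Q$ as its feasible region.

## 6 Conclusions and Future Work

A formulation of the size of Goemans' can handle logarithmically many arbitrary difference constraints exactly, and in the worst case no more. For $k\le\sqrt n$ constrained objects, the worst-case size is $\Theta(n\log n)+2^{\Theta(k)}$. When $k$ is proportional to $n$, our bounds leave a gap between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$. The lower bounds use specially chosen constraints, so they also leave open the case of random constraints of the form (6).

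## A Proofs for Sections 2, 3 and 5

### A.1 Proof of Lemma 2.3

If $\rho$ ranks $y$, then $w_i$ counts the unused positions before $y_i$. So $y_i$ precedes the $j$th unused position exactly when $w_i<j$. This proves (a).

The increments $\varphi(t)-\varphi(t-1)=-\gamma_t$ are nondecreasing, so $\varphi$ is convex. If $\rho$ ranks $y$, the cheapest arrangement of the free objects costs
$$\sum_j\gamma_jz_j=\sum_jj\gamma_j+\sum_i\varphi(w_i).$$
It remains to show that no other labeling is cheaper. Suppose $y_i<y_j$ and $\rho_i>\rho_j$. Swapping the two labels replaces $w_i,w_j$ by two numbers that lie between them and have the same sum. This does not increase $\sum_i\varphi(w_i)$, and finitely many such swaps lead to the ranking. ∎

### A.2 Proof of Proposition 2.4

One inclusion is clear. For the other, let $x\in\mathcal{PH}^n$ satisfy (1). Choose $\theta$ uniformly in $[0,1)$ and put $y_i=\lfloor x_i+\theta\rfloor$ for $i\in K$. This rounding preserves integer difference constraints and bounds. Hence $y$ is an increasing placement, and its mean is $x_K$.

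Let $z$ list the positions unused by $y$, and put $\bar z=\mathbb E z$. Summing (2) gives
$$\bar z_1+\dots+\bar z_j=\binom{j+1}2+\sum_i\mathbb E\,(j+i-y_i)_+=\binom{j+1}2+\sum_i(j+i-x_i)_+ .$$
The second equality holds because each summand is affine between consecutive integers.

Since $x_i-i$ is nondecreasing, the positive terms are those with $i\le s$, for some $s$. The right side therefore equals $\binom{j+s+1}2-x([s])$. For any $J\subseteq F$ of size $j$, this is at most $x(J)$, by the permutahedron inequality for $J\cup[s]$. Also $\bar z([m])=x(F)$, so $x_F\in P(\bar z)$.

Write $x_F=\sum_\Pi\mu_\Pi\Pi\bar z$ as a convex combination over permutation matrices. Then $x=\sum_\Pi\mu_\Pi\,\mathbb E\,(y,\Pi z)\in Q$. ∎

### A.3 Proof of Lemma 3.1

Let $s=|S|$ and $D_{ij}=\lceil d_{ij}/2^\ell\rceil$. Call $D_{ij}-q_i+q_j$ the *coarse slack* of $(i,j)$. On the box, $y_i-y_j$ ranges over the integers within $2^\ell-1$ of $2^\ell(q_i-q_j)$. Hence every constraint within a block has coarse slack at least $0$. An open constraint satisfies $2^\ell(q_i-q_j+1)>d_{ij}$, so its coarse slack is at most $1$.

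For a spanning tree $T$ of $S$ made of constraints, put
$$D(T)=\sum_{(i,j)\in T}D_{ij},\qquad \delta(T)=\sum_{(i,j)\in T}(e_i-e_j),$$
where the $e_i$ are unit vectors. The total coarse slack of $q$ on $T$ is $D(T)-\delta(T)^Tq$. Since $\|\delta(T)\|_1\le2s$, the number of possible vectors $\delta(T)$ is at most
$$2^{2s}\sum_{\delta\in\mathbb Z^S}2^{-\|\delta\|_1}=12^s.$$
For each possible $\delta$, fix a tree $T_\delta$ that minimizes $D(T)$ subject to $\delta(T)=\delta$.

Now take a connected block. Choose a spanning tree $T$ of its open constraints, and let $\delta=\delta(T)$. Then
$$D(T_\delta)-\delta^Tq\le D(T)-\delta^Tq\le s-1 .$$
So the coarse slacks of $q$ on $T_\delta$ are $s-1$ nonnegative integers with sum at most $s-1$. There are $\binom{2s-2}{s-1}\le4^s$ such lists. Together with $\delta$, the list determines $q$ up to an additive constant. ∎

### A.4 Proof of Proposition 3.2

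**Rules.** Let $\ell_0=\log B$, and let $H$ be the least integer with $H\ge\ell_0$ and $2^H>n$. Starting from the block $(H,K,0)$, apply the following rules.

- *Split.* Replace a disconnected block by two restrictions: one to the component containing $\min S$, and one to the rest of $S$.
- *Refine.* Replace a connected block with $\ell\ge1$ by any block $(\ell-1,S,q')$ with $\lfloor q_i'/2\rfloor=q_i$ for all $i$.
- *Place.* A connected block of level $0$ consists of one object $i$. If $q_i\ge1$, remove the block and set $y_i=q_i$.

A *derivation* applies rules until no block remains. The derivations from a block produce exactly those $y\in[n]^S$ in its box that satisfy the constraints within $S$. This follows by induction on $\ell+|S|$. For *Split*, note that a constraint between different components is not open, so it holds throughout the box.

**Colors and labels.** For $k$ distinct numbers in $[n]$, the product of the pairwise differences has fewer than $k^2\log n$ prime divisors. So the numbers are distinct modulo one of the first $\lceil k^2\log n\rceil$ primes.

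For each such prime $p\ge k$, there is a family of $2^{O(k)}\log p$ maps $\mathbb Z_p\to[k]$ such that every $k$-subset is mapped bijectively by some member. It can be constructed deterministically in time $2^{O(k)}p^{O(1)}$ [14]. We obtain $2^{O(k)}(\log n)^{O(1)}$ colorings $\chi:\mathbb Z\to[k]$, each with a period $p\le(2k\log n)^{O(1)}$. Every placement receives distinct colors under one of them.

An initial rule chooses $\chi$. Each block then carries a set $C\subseteq[k]$ of colors and a set $R\subseteq[k]$ of labels, both of size $|S|$. *Split* partitions these sets in any way with the correct sizes, and *Refine* keeps them. *Place* requires $C=\{\chi(q_i)\}$ and takes $\rho_i$ to be the element of $R$. Distinct colors force distinct positions, so the derivations now produce exactly the elements of $X$.

Every reachable disconnected block arises from the starting block, or from a refinement of a connected block, by deleting its first few components. Each block has at most $4^k$ choices of $(C,R)$, and each choice has at most $4^k$ rules. For a fixed $\chi$, the number of rules is therefore $2^{O(k)}$ times the number of reachable connected blocks. Since $\sum_S48^{|S|}\le49^k$, Lemma 3.1 bounds the number of connected blocks of level $\ell$ by
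$$49^k(n/2^\ell+1).\tag{7}$$

**Forgetting pages.** Fix $\chi$, with period $p$. Call a connected block of level $\ell_0$ *interior* if $1\le q_i<\lfloor n/B\rfloor$ for all $i\in S$. Its box then lies in $[n]^S$. Two interior blocks on the same set $S$ are *equivalent* if their vectors $q$ differ by an integer multiple of $4p\mathbf 1$. Every other connected block of this level forms its own class. Such a block has a coordinate equal to $0$ or $\lfloor n/B\rfloor$, so there are at most $(4p+2k)49^k$ classes in all.

Choose a representative of each class. When a derivation reaches a connected block of level $\ell_0$, a new rule records the pages $h_i=q_i$ for $i\in S$. It then passes to a separate copy of the representative, with the same $C$ and $R$. This copy is shared by the whole class, and the old rules resume from it.

The boxes of equivalent blocks differ by a common shift by a multiple of $4pB$. This shift preserves the side constraints, the colors, and the positions modulo $4B$. After undoing the shifts, the new derivations therefore produce exactly the elements of $X$.

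Each object passes through one new rule, which supplies $h_i$. It also passes through one *Place* rule, which supplies $\rho_i$ and $y_i\bmod4B$, and hence $w_i\bmod 4B$. Finally,
$$w_i=Bh_i+(y_i\bmod B)-\rho_i.$$
Thus the sketch is a linear function of the vector that counts the uses of each rule.

By (7), the levels $\ell\ge\ell_0$ contain $O(49^k(n/B+1))$ connected blocks. Below one representative, each coordinate has at most $B/2^\ell$ values at level $\ell$, so there are at most $2B\cdot49^k$ connected blocks. Summing over representatives and colorings gives $2^{O(k)}\sqrt n(\log n)^{O(1)}$ rules.

**The linear program.** We use the construction of [12]. A *state* is the root or a block together with $(\chi,C,R)$. Introduce a variable $f_r\ge0$ for each rule, and for each state $v$ impose
$$\sum_{r\text{ applies to }v}f_r=\mathbf 1[v\text{ is the root}]+\sum_{r\text{ creates }v}f_r .$$
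The count vector of any derivation satisfies these equations.

Conversely, given a solution $f$, build a random derivation by choosing at each state a rule with probability proportional to $f_r$. Every state reached has a positive left side, so this is well defined. The rule system is acyclic, and induction from the root shows that rule $r$ is used $f_r$ times in expectation. Hence the linear program projects onto $\mathcal{SK}$. It has one inequality per rule. ∎

### A.5 Proof of Theorem 3.4

Take a feasible permutation. Let $y$ be its restriction to $K$, and let $\rho$ rank $y$. Use the sketch of $(y,\rho)$, and let $\nu_i$ be the point mass at $(h_i,w_i)$. By Lemma 2.3(a), conditions (4) and (5) hold. So the projection contains $Q$.

Conversely, take any solution of (4)–(5) and any $c\in\mathbb R^n$. We show that $c^Tx$ is at least the minimum of this objective over $Q$. With $\gamma$ and $\varphi$ as in Lemma 2.3, apply Lemma 3.3 to
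$$\varphi_i(t)=c_it+\varphi(t),\qquad\omega(\rho)=\sum_{i\in K}c_i\rho_i .$$

Let $I_i=\{t\in\mathbb Z:|t-w_i^*|\le325k^8\}$, an interval of diameter at most $B$. Define two functions.

- Put $a_i(h)=0$ if $J_h$ meets $I_i$, and $a_i(h)=M_i$ otherwise.
- Let $b_i$ be the $4B$-periodic function that equals $\min(g_i,M_i)$ on $I_i$ and equals $M_i$ on all other residues.

We claim that
$$\min(g_i(t),M_i)\le a_i(h)+b_i(t)\le g_i(t)\qquad\text{whenever }t\in J_h.\tag{8}$$
There are three cases.

- If $t\in I_i$, the middle term equals $\min(g_i(t),M_i)$.
- If $t\notin I_i$ and $J_h$ meets $I_i$, then $0<|t-t'|<3B$ for all $t'\in I_i$. So the middle term equals $M_i$.
- If $J_h$ misses $I_i$, the middle term lies in $[M_i,2M_i]$.

In the last two cases $g_i(t)\ge2M_i$, so (8) holds.

The chosen point of $\mathcal{SK}$ is the expected sketch of a random $(y,\rho)\in X$. By (4), each $\nu_i$ is a probability distribution, and $A_i(t)+a_i(h)+b_i(t)$ has the same mean under $\nu_i$ as it has at the random pair $(h_i,w_i)$. Using (8) and Lemma 3.3, we get
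$$\begin{aligned}
\omega(\bar\rho)+\sum_i\mathbb E_{\nu_i}\varphi_i(t)
&\ge\omega(\bar\rho)+\sum_i\mathbb E_{\nu_i}\bigl[A_i(t)+a_i(h)+b_i(t)\bigr]\\
&=\mathbb E\Bigl[\omega(\rho)+\sum_i\bigl(A_i(w_i)+a_i(h_i)+b_i(w_i)\bigr)\Bigr]\ \ge\ \mathrm{OPT}.
\end{aligned}$$
By (5), we have $c_F^Tx_F\ge\sum_j\gamma_jz_j=\sum_jj\gamma_j+\sum_i\mathbb E_{\nu_i}\varphi(t)$. Adding $c_K^Tx_K$ gives $c^Tx\ge\sum_jj\gamma_j+\mathrm{OPT}$, which is the minimum over $Q$ by (3). Since $c$ was arbitrary, $x\in Q$.

The number of inequalities is at most
$$O(n\log n)+2kn+2^{O(k)}n^{2/3}.$$
Now $kn\le n\log n+k2^k$, and $\Lambda n^{2/3}\le n+\Lambda^3$ for every $\Lambda\ge0$. The size bound follows. ∎

### A.6 Proof of Corollary 5.1

If $(H,K,0)$ is not a block, the system is infeasible. Otherwise use the rules of Appendix A.4 with colors and labels, but without forgetting pages. By (7) there are $2^{O(k)}n(\log n)^{O(1)}$ reachable rules, and a search from the root generates them.

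Give each *Place* rule the cost $c_iy_i+\varphi(y_i-\rho_i)$. Find a cheapest derivation, if one exists, by dynamic programming. By Lemma 2.3(b), its placement extends to an optimal permutation by arranging the free objects in order of decreasing cost. ∎

## B Truncating a Convex Objective

We prove Lemma 3.3. The plan is to flatten the functions $\varphi_i$ as far as possible without lowering the optimum. We then show that, after subtracting suitable linear terms, they grow at comparable rates in both directions.

### B.1 Preliminaries

Add an object $0$ with $y_0=\rho_0=0$, and regard the bounds $1\le y_i\le n$ as further difference constraints. Write $\xi=(y,\rho)$ and $\xi^*=(y^*,\rho^*)$, and put $u=w-w^*$, with $u_0=0$. In this appendix, functions attached to object $i$ are written in the variable $u_i$.

The slack $\sigma_{ij}(\xi)=d_{ij}-y_i+y_j$ satisfies
$$|\sigma_{ij}(\xi)-\sigma_{ij}(\xi^*)+u_i-u_j|\le2k.\tag{9}$$

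For $U\subseteq K$, let $\xi+t\mathbf 1_U=(y+t\mathbf 1_U,\rho)$. A constraint $(i,j)$ *leaves* $U$ if $i\in U$ and $j\notin U$. It *enters* $U$ in the reverse case. Raising $U$ reduces only the slacks of leaving constraints, and lowering $U$ reduces only those of entering constraints. We use two facts about $\xi\in X$.

**(F1)** At most $k^2/4$ integers $t$ make two objects of $K$ collide in $\xi+t\mathbf 1_U$.

**(F2)** Suppose that $u_i-u_j\ge\Delta$ for all $i\in U$ and $j\notin U$, including $j=0$. By (9), leaving constraints have slack at least $\Delta-2k$ at $\xi^*$, and entering constraints have slack at least $\Delta-2k$ at $\xi$.

Each argument below has a mirror image, obtained by reversing signs and exchanging "leaves" with "enters".

Put $W=3k^3$, and call $\xi\in X$ *near* if $\|u\|_\infty\le W$. For a tuple $f$ of convex functions on $\mathbb Z$, let $G_f(\xi)=\omega(\rho)+\sum_if_i(u_i)$. The first lemma adapts the standard exchange argument for difference constraints [13] so that it avoids collisions.

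**Lemma B.1.** *If $G_f(\xi)\ge G_f(\xi^*)$ for all near $\xi$, then the same holds for all $\xi\in X$.*

*Proof.* Take a counterexample with $\|u\|_1$ minimal. It is not near, so by symmetry we may assume $\max_iu_i>W$. The sorted list consisting of $0$ and the positive $u_i$ has a gap of length at least $3k^2$. Let $U$ be the set of objects above this gap.

By (F1) and (F2), there is an integer $t\in[1,k^2]$ such that both $\xi-t\mathbf 1_U$ and $\xi^*+t\mathbf 1_U$ lie in $X$. Since $t\le u_i$ on $U$, convexity gives
$$G_f(\xi-t\mathbf 1_U)+G_f(\xi^*+t\mathbf 1_U)\le G_f(\xi)+G_f(\xi^*).$$
The point $\xi^*+t\mathbf 1_U$ is near. Hence $\xi-t\mathbf 1_U$ is a counterexample with smaller $\|u\|_1$, a contradiction. ∎

### B.2 Construction and Proof

Call a tuple $f$ *admissible* if the following hold.

- Each $f_i$ is convex. It is affine on $[W,\infty)$, with slope $s_i^+$, and on $(-\infty,-W]$, with slope $s_i^-$.
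- $f_i\le\varphi_i$ on the range $-k\le w_i\le n$.
- $G_f\ge\mathrm{OPT}$ on $X$.

The second condition gives $G_f(\xi^*)\le\mathrm{OPT}$. By Lemma B.1, it is therefore enough to check the third at near points.

Restricting each $\varphi_i$ to $[-W,W]$ and continuing it with its end slopes gives an admissible tuple. The admissible tuples thus form a nonempty finite-dimensional polyhedron. Put $\kappa_i=s_i^+-s_i^-\ge0$, and fix an admissible $f$ that minimizes the linear function $\sum_i\kappa_i$.

Call $U\subseteq K$ *raisable* if every constraint leaving it has slack at least $15k^3$ at $\xi^*$. Call it *lowerable* if the same holds for every constraint entering it. Let $\eta=1/(7k^4)$.

**Lemma B.2.** *If $U$ is raisable, then $s^+(U)\ge\eta\,\kappa(U)$. If $U$ is lowerable, then $s^-(U)\le-\eta\,\kappa(U)$.*

*Proof.* We prove the first statement, and the second is its mirror image. Let $r_i$ be $f_i$ minus the affine function that agrees with it on $[W,\infty)$. Then $r_i$ is convex, nonnegative and nonincreasing.

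Let $\xi$ be near. By (9), the constraints leaving $U$ have slack at least $15k^3-2W-2k\ge7k^3$ at $\xi$. By (F1), $\xi+t\mathbf 1_U\in X$ for some integer $t\in(6k^3,7k^3]$. This shift takes every $u_i$ with $i\in U$ beyond $W$, so
$$G_f(\xi)-\sum_{i\in U}r_i(u_i)+t\,s^+(U)\ge\mathrm{OPT}.$$
Taking $\xi=\xi^*$ shows that $s^+(U)\ge0$. Put $\theta=7k^3s^+(U)$ and fix $i\in U$. Then
$$G_f(\xi)-r_i(u_i)+\theta\ge\mathrm{OPT}\qquad\text{for all near }\xi.\tag{10}$$

In $f_i$, replace $r_i$ by
$$\tilde r_i(v)=\sum_{v'\ge v}\min\bigl(\theta,\ r_i(v')-r_i(v'+1)\bigr).$$
This function is convex, vanishes on $[W,\infty)$, and has slope $-\min(\theta,\kappa_i)$ on $(-\infty,-W]$. It also satisfies $\min(r_i,\theta)\le\tilde r_i\le r_i$. By (10), the new objective is at least $\mathrm{OPT}$ at near points, so the new tuple is admissible. Minimality forces $\kappa_i\le\theta$. Summing over $i\in U$ completes the proof. ∎

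**Lemma B.3.** *There is a vector $\lambda$ with $s_i^-+\eta\kappa_i\le\lambda_i\le s_i^+-\eta\kappa_i$ for all $i$, such that $\lambda(U)\ge0$ for all raisable $U$ and $\lambda(U)\le0$ for all lowerable $U$.*

*Proof.* The stated bounds define a nonempty box $\mathcal D$, since $\eta\le1/2$. Let $\mathcal C$ be the cone of all $v\in\mathbb R^K$ with $v_i\le v_j$ for each constraint $(i,j)$ whose slack at $\xi^*$ is below $15k^3$. Here $v_0=0$.

For $v\in\mathcal C$ and $\tau>0$, the set $\{v>\tau\}$ is raisable and the set $\{v<-\tau\}$ is lowerable. By Lemma B.2,
$$\max_{\lambda\in\mathcal D}\lambda^Tv=\int_0^\infty\Bigl[(s^+-\eta\kappa)(\{v>\tau\})-(s^-+\eta\kappa)(\{v<-\tau\})\Bigr]d\tau\ge0 .$$
By the separation theorem, $\mathcal D$ meets the dual cone of $\mathcal C$. Any point of the intersection works, because $\mathcal C$ contains $\mathbf 1_U$ for raisable $U$ and $-\mathbf 1_U$ for lowerable $U$. ∎

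*Proof of Lemma 3.3.* Write $f_i=A_i+g_i$, where $A_i$ is affine with slope $\lambda_i$ and $\min g_i=0$. Property 1 holds by admissibility.

The function $g_i$ is $\kappa_i$-Lipschitz and attains its minimum in $[-W,W]$. Outside this interval, it grows outward at rate at least $\eta\kappa_i$. Put $M_i=23k^4\kappa_i$. Then
$$g_i(v)\le M_i\quad\text{for }|v|\le20k^4,\qquad g_i(v)\ge322k^8\eta\kappa_i=2M_i\quad\text{for }|v|>325k^8 .$$
This gives property 2.

For property 3, take $\xi\in X$ and suppose that $\max_iu_i>20k^4$. The sorted list consisting of $W$ and the $u_i>W$ has a gap of length at least $17k^3$. Let $U$ be the set of objects above it. By (F2), $U$ is raisable. By (F1) and (F2), $\xi-t\mathbf 1_U\in X$ for some integer $t\in[1,k^2]$.

This move does not increase $\sum_iA_i(u_i)$, since $\lambda(U)\ge0$. It does not increase any $g_i(u_i)$, since the moved coordinates stay above $W$. The mirror move applies if $\min_iu_i<-20k^4$.

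Each move reduces $\|u\|_1$, so we eventually reach a point $\xi^\circ\in X$ with the same labels and with $\|u^\circ\|_\infty\le20k^4$. It satisfies $g_i(u_i^\circ)\le\min(g_i(u_i),M_i)$ for every $i$. Therefore
$$\omega(\rho)+\sum_i\bigl(A_i(u_i)+\min(g_i(u_i),M_i)\bigr)\ge G_f(\xi^\circ)\ge\mathrm{OPT}.\qquad∎$$

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Any feasible system on at most $k\le\sqrt n$ objects admits at least $(n-k)!$ permutations, and each is a vertex of $Q$. Hence $\mathrm{xc}(Q)=\Omega(n\log n)$. It remains to prove a bound of $2^{\Omega(k)}$ for $k\ge12$. We use Rothvoss' theorem [18]: for even $r$, the perfect matching polytope of the complete graph on $r$ vertices has extension complexity $2^{\Omega(r)}$.

Let $r=2\lfloor k/12\rfloor$ and $N=3r$. Then $2N\le k$ and $N(N+1)\le n$. Each object $i\in[N]$ has a *companion* $N+i$. Impose the $4r$ constraints
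$$x_i+iN\le x_{N+i}\qquad(i\in[N]),\tag{11}$$
$$x_v+(r+v)N-2r+v\le x_{N+r+v}\qquad(v\in[r]).\tag{12}$$
All the constants are positive. All the constraints are tight at any permutation $\pi$ with
$$\pi(v)=2r+v,\quad\pi(r+v)=2v,\quad\pi(2r+v)=2v-1,\quad\pi(N+i)=\pi(i)+iN$$
for $v\in[r]$ and $i\in[N]$. So they have the form (6).

**Exposing a permutation matrix.** Pass to the face of $Q$ on which $x([N])=\binom{N+1}2$ and (11) is tight. At a vertex of this face, the first $N$ coordinates form a permutation $\tau$ of $[N]$, and (12) reads
$$\tau(v)-\tau(r+v)\le2r-v\qquad(v\in[r]).\tag{13}$$
Every $\tau$ satisfying (13) occurs. The positions left for the free objects are
$$iN+t+\mathbf 1[\tau(i)\le t]\qquad(i\in[N],\ t\in[N-1]),\tag{14}$$
followed by all positions beyond $N(N+1)$. The position (14) has index $(i-1)(N-1)+t$ in this increasing list.

Consider the linear function
$$\Phi(x)=\sum_{j=1}^{n-2N}j\,x_{2N+j}+(N-1)\sum_{i=1}^N(i-1)x_i .$$
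For fixed $\tau$, it is maximized exactly when the free objects appear in increasing order. Up to a constant, the maximum equals
$$\sum_{i=1}^N\Bigl[(i-1)(N-1)\bigl(N-\tau(i)\bigr)+\sum_{t=\tau(i)}^{N-1}t+(N-1)(i-1)\tau(i)\Bigr].$$
The first and third terms add to a constant. The middle terms have a constant total because $\tau$ is a permutation. So the maximum is the same for all $\tau$.

The face maximizing $\Phi$ therefore has exactly one vertex for each $\tau$ satisfying (13). By (14), the entries $\Pi_{it}=\mathbf 1[\tau(i)=t]$ are affine functions of $x$ on this face.

**Extracting matchings.** Setting entries of $\Pi$ to zero, pass to the face on which, for every $v\in[r]$,
$$\tau(v)\in\{2v'-1:v'\in[r]\setminus\{v\}\}\cup\{2r+v\},\qquad\tau(r+v)\in\{2v-1,2v\}.$$
Say that $v$ *points to* $v'$ if $\tau(v)=2v'-1$, and that $v$ is *idle* if $\tau(v)=2r+v$.

Condition (13) holds automatically if $v$ is not idle. For idle $v$, it forces $\tau(r+v)=2v$. Thus $\Pi_{v,2r+v}\le\Pi_{r+v,2v}$ is valid, and we pass to the face where equality holds for all $v$.

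Now object $r+v$ occupies position $2v-1$ exactly when $v$ is not idle. So the non-idle elements point to distinct idle elements, and there are at most $r/2$ of them. Pass to the face where there are exactly $r/2$.

At each vertex of this face, the pointers form an oriented perfect matching of $[r]$. Every oriented perfect matching occurs, since the objects $2r+1,\dots,3r$ can fill the remaining positions of $[N]$. The affine map with coordinates $\Pi_{v,2v'-1}+\Pi_{v',2v-1}$ therefore sends this face onto the perfect matching polytope. ∎

### C.2 Proof of Proposition 4.2

Göös, Jain and Watson [8] construct bounded-degree graphs on $r$ vertices whose stable set polytopes have extension complexity $2^{\Omega(r/\log r)}$. Choose one with $r=\Theta(k)$, with $2r\le k$, and with at most $k$ edges. For each edge $\{v,v'\}$ with $v<v'$, impose
$$x_{2v-1}+2(v'-v)\le x_{2v'}.$$

Consider the face of $Q$ on which $x([2v])=\binom{2v+1}2$ for all $v\in[r]$. At its vertices, objects $2v-1$ and $2v$ occupy positions $2v-1$ and $2v$ in some order. Hence
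$$s_v:=x_{2v-1}-(2v-1)=2v-x_{2v}\in\{0,1\}.$$
The constraint for $\{v,v'\}$ becomes $s_v+s_{v'}\le1$. So the face projects onto the stable set polytope of the graph. ∎
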